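# TESTING FOR TWO COMMUNITIES BELOW THE SPECTRAL THRESHOLD IN DENSE DEGREE-CORRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article studies the dense degree-corrected stochastic block model with $n$ nodes, unknown i.i.d. weights, and two equiprobable classes of different mean affinities. The model is tested against the one-class model with matching degrees. Let $\omega(t)$ be the squared Hellinger distance between the law of the log-weights and its translate by $t$. We prove three results. (i) The communities are undetectable below the Kesten–Stigum threshold, in the sense of contiguity, if and only if $\omega(t)=\mathcal O(t)$. Otherwise, a test built on the normalized modularity matrix detects every fixed nonzero signal along a subsequence of graph sizes. (ii) For densities with $\omega(t)\asymp t^\beta$, $0<\beta<1$, the detection boundary falls to the order $n^{-(1-\beta)/2}$, although clustering remains impossible below the threshold. (iii) For densities of bounded variation with finitely many jumps, such as the uniform one, we compute the limiting power of the optimal test. Beside the usual cycle term, it contains a term created by the jumps.

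***Index Terms***— community detection, degree correction, hypothesis testing, contiguity, modularity.

## 1. INTRODUCTION

Before clustering a network, one may ask whether it has communities at all. In the symmetric two-class stochastic block model, the two tasks have the same threshold, and below it the likelihood ratio is governed by cycle counts [1, 2]. We show that both facts can fail in the degree-corrected model (DC-SBM) of [3].

Our setting is that of Tiomoko Ali and Couillet [4]. Nodes carry i.i.d. weights $q_i$ of law $\mu$, and nodes of classes $a,b$ are linked with probability $q_iq_j(1+M_{ab}/\sqrt n)$. They locate the phase transition of a degree-normalized modularity matrix, and optimize the normalization in [5]. For two classes, their transition depends on $\mathbf M$ through a single eigenvalue $\ell$. The difference $h$ between the mean affinities of the classes is removed by the centering. We ask how far below this transition communities can be detected.

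Later work points to a Kesten–Stigum threshold $\ell_*$. For spiked matrices with a known variance profile, it appears in the analysis of the mutual information [6], is attained spectrally for block profiles [7], and is a barrier to testing for Gaussian noise and uniform signs [8]. For unknown weights, signed-polygon tests are minimax rate-optimal [9]. In [10], a matrix scaling argument shows that degree differences between classes can be absorbed into the weights, so that the degree-based $\chi^2$ test loses its power. This suggests that $h$ is useless.

We take that degree-matched model as null hypothesis and find that the usefulness of $h$ depends on the regularity of $\mu$. For $h\ne0$, Theorem 1 gives the exact condition on $\mu$ under which $\ell_*$ is a barrier. Theorem 2 gives the polynomial gain for rougher densities. The uniform law simulated in [4] has exactly the critical regularity, and Theorem 3 gives the optimal power there.

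Several tools are borrowed. We identify likelihood ratios by Janson's second moment argument [11], as in [1, 2]. An expansion in cycles and paths was used by Dey and Wu [12] for spin glasses in a weak deterministic field. Here the role of the field is played by a quantity that must be inferred from the same edges. The classification of singular densities by Hellinger distance comes from location estimation [13].

*Notations:* $\mathcal D(\mathbf v)$ is the diagonal matrix with diagonal $\mathbf v$, and $\circ$ is the entrywise product. The translate of a measure or density $\nu$ by $t$ is $\nu^t$. We write $d_H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$, and $\Phi$ for the standard Gaussian distribution function. The sequence $\mathbb P_n$ is contiguous to $\mathbb Q_n$ if $\mathbb Q_n(\mathcal E_n)\to0$ implies $\mathbb P_n(\mathcal E_n)\to0$. Positive constants $c,C$ may change from line to line.

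## 2. MAIN RESULTS

We first treat a general weight distribution, and then turn to densities with jumps.

### 2.1. General weights

**Assumption 1.**

1. *The labels $x_i\in\{\pm1\}$ are i.i.d. uniform. The weights $q_i$ are i.i.d., independent of the labels, with law $\mu$ compactly supported in $(0,1)$.*
2. *Given these, the $A_{ij}$, $i<j$, are independent Bernoulli variables with parameters $q_iq_j(1+M_{x_ix_j}/\sqrt n)$, where*
$$M_{xy}=M_0+h(x+y)+\ell xy .$$
*Unless stated otherwise, $M_0,h,\ell$ are fixed.*

Only $\mathbf A$ is observed, and its law is denoted $\mathbb P_n$. Every symmetric $2\times2$ matrix $\mathbf M$ has the above form. With $\mathbf c=[\frac12,\frac12]^{\sf T}$, $\ell$ is the eigenvalue of $(\mathcal D(\mathbf c)-\mathbf c\mathbf c^{\sf T})\mathbf M$ that drives the transition in [4].

Let $C_{xy}=1+M_{xy}/\sqrt n$ and
$$\tau=\tfrac14\log\frac{C_{++}}{C_{--}},\qquad \lambda=\sqrt n\tanh\Big(\tfrac14\log\frac{C_{++}C_{--}}{C_{+-}^2}\Big).$$
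Then $\tau=h/\sqrt n+\mathcal O(1/n)$ and $\lambda=\ell+\mathcal O(n^{-1/2})$. For some $\kappa=\mathcal O(n^{-1/2})$, the edge probabilities are exactly
$$a_ia_j\Big(1+\frac{\lambda x_ix_j}{\sqrt n}\Big),\qquad a_i=e^{\theta_i},\quad \theta_i=\log q_i+\kappa+\tau x_i. \tag{1}$$
The null model $\mathbb Q_n$ has the same $\theta_i$ and edge probabilities $a_ia_j$. It is a one-class DC-SBM with i.i.d. weights. A lower bound against $\mathbb Q_n$ thus applies to every test that is valid for all one-class models.

Let $F$ be the operator on $L^2(\mu)$ with kernel $F(q,q')=qq'/(1-qq')$, let $\nu$ be the law of $\log q_1$, and set
$$\ell_*=\|F\|^{-1/2},\qquad \omega(t)=d_H^2(\nu,\nu^t).$$
For $\mu=\delta_{q_0}$, $\ell_*=(q_0^{-2}-1)^{1/2}$ is the threshold of [4].

The following heuristic explains the role of $\omega$. A degree locates $\theta_i$ to within $n^{-1/2}$, which is also the size of the shift $\tau x_i$. The degrees therefore provide a guess $\mathbf s$ of the labels with $\|\mathbf s\|^2$ of order $n\,\omega(n^{-1/2})$. The centered form $\mathbf s^{\sf T}\mathbf A\mathbf s$ then has signal-to-noise ratio of order $\ell\sqrt n\,\omega(n^{-1/2})$.

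Our test reads $\mathbf s$ from the slope of the degree histogram. Its only input is a constant $\sigma\ge1$. Set $\epsilon=\sigma/\sqrt n$ and $\delta=\sqrt{\sigma/n}$.

1. Fix disjoint groups $\mathcal V_0,\dots,\mathcal V_3$ of $N=\lfloor n/4\rfloor$ nodes. For $i\notin\mathcal V_0$, let $d_i$ be the number of neighbors of $i$ in $\mathcal V_0$, and let
$$Y_i=\log d_i+\sqrt{(\epsilon^2-1/d_i)_+}\;G_i+\epsilon E_i ,$$
or $Y_i=0$ if $d_i=0$. The $G_i$ are standard Gaussian, the $E_i$ have density $e^{-|y|}/2$, and all are independent.
2. Cut $\mathbb R$ into cells of length $2\delta$. On a cell $I$, let $\hat s=(N_I^--N_I^+)/(N_I^-+N_I^+)$, where $N_I^-$ and $N_I^+$ count the $Y_i$, $i\in\mathcal V_3$, in its left and right halves. On empty cells, $\hat s=0$.
3. For $k=1,2$, let $\mathbf u_k=\{\hat s(Y_i)\}_{i\in\mathcal V_k}$ and $\hat{\mathbf D}_k=\mathcal D(\{d_i/N\}_{i\in\mathcal V_k})$. With $\mathbf A_{12}$ the $\mathcal V_1\times\mathcal V_2$ block of $\mathbf A$, compute
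$$\mathbf L=\frac1{\sqrt n}\hat{\mathbf D}_1^{-1}\Big[\mathbf A_{12}-\frac{\mathbf A_{12}\mathbf 1\mathbf 1^{\sf T}\mathbf A_{12}}{\mathbf 1^{\sf T}\mathbf A_{12}\mathbf 1}\Big]\hat{\mathbf D}_2^{-1},\qquad \mathcal T=\sqrt n\,\frac{|\mathbf u_1^{\sf T}\mathbf L\mathbf u_2|}{\|\mathbf u_1\|\|\mathbf u_2\|},$$
with $\mathcal T=0$ if a denominator vanishes.

The matrix $\mathbf L$ is a split-sample version of the matrix of [4].

**Theorem 1** (Existence of a threshold)**.** *Let Assumption 1 hold.*

1. *If $|\ell|\ge\ell_*$, the total variation distance between $\mathbb P_n$ and $\mathbb Q_n$ tends to $1$.*
2. *If $|\ell|<\ell_*$ and $\omega(t)=\mathcal O(t)$ as $t\downarrow0$, then $\mathbb P_n$ is contiguous to $\mathbb Q_n$.*
3. *If $h\ell\ne0$ and $\limsup_{t\downarrow0}\omega(t)/t=\infty$, then $\mathcal T\to\infty$ in $\mathbb P_n$-probability along a subsequence, for every $\sigma$ above a constant depending on $h$ and the support of $\mu$. Under one-class models with weights in $[a_0,1]$, $a_0>0$, we have $\mathcal T=\mathcal O_P(1)$ uniformly in the weights.*

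*In particular, for $h\neq0$ and $0<|\ell|<\ell_*$, contiguity holds if and only if $\omega(t)=\mathcal O(t)$.*

When $\omega$ behaves like a power, no subsequence is needed and the test is rate-optimal.

**Theorem 2** (Detection boundary)**.** *Let Assumption 1 hold with $h\ne0$ and a bounded sequence $\ell=\ell_n$. Suppose that $\mu$ has a density and that $\omega(t)\asymp t^\beta$ as $t\downarrow0$, with $0<\beta<1$.*

1. *If $\ell_n=\mathcal O(n^{-(1-\beta)/2})$, then $\mathbb P_n$ is contiguous to $\mathbb Q_n$.*
2. *If $|\ell_n|n^{(1-\beta)/2}\to\infty$, then $\mathcal T\to\infty$ in $\mathbb P_n$-probability, for every $\sigma\ge\sigma_0(\mu,h)$.*

These gains do not carry over to clustering.

**Proposition 1.** *Let Assumption 1 hold, with $\mu$ having a density and $\limsup|\ell_n|<\ell_*$. Then $\hat{\mathbf x}^{\sf T}\mathbf x/n\to0$ in probability for every estimator $\hat{\mathbf x}(\mathbf A)\in\{\pm1\}^n$.*

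### 2.2. Densities with jumps

Suppose that $\nu$ has a density $f$ of bounded variation, so that $\omega(t)\le\|f-f^t\|_1=\mathcal O(t)$. Suppose also that $f$ has finitely many jumps $y_1,\dots,y_J$, where $J=0$ is allowed. Let
$$\bar q_j=e^{y_j},\qquad \phi_j=\int F(\bar q_j,q)\,\mu(dq).$$
Define
$$g_j^\pm(y)=f(y_j-)+\big[f(y_j+)-f(y_j-)\big]\,\Phi\big(\sqrt{\phi_j}\,(y\mp h)\big),\qquad \rho_j=\frac12\int_{\mathbb R}\frac{(g_j^+-g_j^-)^2}{g_j^++g_j^-}.$$
With $F_1=F$ and $F_{k+1}(q,q')=\int F_k(q,t)F(t,q')\mu(dt)$, set
$$V(\boldsymbol\rho)=\sum_{k\ge3}\frac{\ell^{2k}}{2k}\operatorname{tr}F^k+\frac12\sum_{j,j'=1}^J\rho_j\rho_{j'}\sum_{k\ge1}\ell^{2k}F_k(\bar q_j,\bar q_{j'}). \tag{2}$$

**Theorem 3** (Optimal power)**.** *Let Assumption 1 hold with $0<|\ell|<\ell_*$, and let $\nu$ have a density of bounded variation with finitely many jumps. For $\alpha\in(0,1)$, the power of the best level-$\alpha$ test of $\mathbb Q_n$ against $\mathbb P_n$ converges to*
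$$\Phi\Big(\sqrt{V(\boldsymbol\rho)}-\Phi^{-1}(1-\alpha)\Big).$$

**Remark 1** (Cycles and paths)**.** The first term of (2) comes from cycles. The second comes from paths joining two of the $\mathcal O(\sqrt n)$ nodes whose weights are close to a jump. If $h\neq0$ and $J\ge1$, these terms have respective orders $\ell^6$ and $\ell^2$ as $\ell\to0$. For weak signals, almost all of the evidence is thus due to the jumps.

**Corollary 1.** *Let Assumption 1 hold with $h\ne0$, and let $\mu$ be the $\mathrm{Beta}(\beta,\beta)$ law rescaled to $[.2,.8]$.*

1. *For $\beta<1$, the detection boundary is $|\ell|\asymp n^{-(1-\beta)/2}$.*
2. *For $\beta=1$, the uniform law, the threshold is $\ell_*$ and both terms of (2) are positive for $\ell\neq0$.*
3. *For $\beta>1$, the threshold is $\ell_*$ and only the first term remains.*

Indeed, for $\beta<1$, $\omega(t)$ lies between the $\nu$-mass within distance $t$ of the left endpoint and $\|f-f^t\|_1$, and both are of order $t^\beta$. For $\beta\ge1$, $f$ has bounded variation, with two jumps if $\beta=1$ and none otherwise.

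## 3. PROOFS

We drop the index $n$ from $\mathbb P_n,\mathbb Q_n$, and use the same letters for the joint laws with the latent variables.

### 3.1. Lower bounds

Let
$$W_{ij}=\frac{\lambda}{\sqrt n}\,\frac{A_{ij}-a_ia_j}{1-a_ia_j},\qquad \boldsymbol\Sigma=\Big\{\frac{\lambda^2}nF(a_i,a_j)\Big\}_{i,j=1}^n .$$
Under $\mathbb Q$ and given $\boldsymbol\theta$, the $W_{ij}$, $i<j$, are independent and centered, with variances $\Sigma_{ij}$.

Since $F(q,q')=\sum_{k\ge1}(qq')^k$, $\boldsymbol\Sigma$ is positive semidefinite. Its nonzero eigenvalues are those of $\lambda^2\{n^{-1}\sum_ia_i^{k+l}\}_{k,l\ge1}$, and the same description holds for $F$ with the moments of $\mu$. These entries decay geometrically. For fixed $\ell$ and $k$, the law of large numbers thus gives, in probability,
$$\|\boldsymbol\Sigma\|\to\ell^2/\ell_*^2,\qquad \operatorname{tr}\boldsymbol\Sigma^k\to\ell^{2k}\operatorname{tr}F^k,\qquad \max_{i,j}\big|n[\boldsymbol\Sigma^k]_{ij}-\ell^{2k}F_k(a_i,a_j)\big|\to0. \tag{3}$$

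Given $\boldsymbol\theta$, the labels are independent with means $s_i=s(\theta_i)$, where
$$s=\frac{d\nu^{\kappa+\tau}-d\nu^{\kappa-\tau}}{d\nu^{\kappa+\tau}+d\nu^{\kappa-\tau}}.$$
From $(u-v)^2\le2(u+v)(\sqrt u-\sqrt v)^2$ we get $\mathbb Es_i^2\le\omega(2\tau)$. The likelihood ratio given $(\boldsymbol\theta,\mathbf x)$ is $L_{\mathbf x}=\prod_{i<j}(1+x_ix_jW_{ij})$. Its average over the labels is the likelihood ratio $L_\theta$ given $\boldsymbol\theta$.

**Lemma 1.** *Let $\mathbf r=\{s_i^2\}_{i=1}^n$. If $\|\boldsymbol\Sigma\|<1$, then*
$$\log\mathbb E_{\mathbb Q}[L_\theta^2\mid\boldsymbol\theta]\le\sum_{k\ge3}\frac{\operatorname{tr}\boldsymbol\Sigma^k}{2k}+\frac12\sum_{k\ge1}\mathbf r^{\sf T}\boldsymbol\Sigma^k\mathbf r+\mathcal O(1/n).$$

*Proof.* Put $\mathbf z=\mathbf x\circ\mathbf x'$. Averaging over the edges,
$$\mathbb E_{\mathbb Q}L_{\mathbf x}L_{\mathbf x'}=\prod_{i<j}(1+\Sigma_{ij}z_iz_j)=\exp\Big(\tfrac12\mathbf z^{\sf T}\boldsymbol\Sigma\mathbf z-\tfrac12\operatorname{tr}\boldsymbol\Sigma-\tfrac14\operatorname{tr}\boldsymbol\Sigma^2+\mathcal O(1/n)\Big).$$
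For independent copies $\mathbf x,\mathbf x'$ of the labels, the $z_i$ are independent signs with means $r_i$. Let $\mathbf g\sim\mathcal N(0,\boldsymbol\Sigma)$. Hoeffding's lemma gives
$$\mathbb Ee^{\mathbf z^{\sf T}\boldsymbol\Sigma\mathbf z/2}=\mathbb Ee^{\mathbf g^{\sf T}\mathbf z}\le\mathbb Ee^{\mathbf g^{\sf T}\mathbf r+\|\mathbf g\|^2/2}=\frac{e^{\mathbf r^{\sf T}\boldsymbol\Sigma(\mathbf I-\boldsymbol\Sigma)^{-1}\mathbf r/2}}{\sqrt{\det(\mathbf I-\boldsymbol\Sigma)}}. \tag{4}$$
Expanding in powers of $\boldsymbol\Sigma$ concludes. ∎

*Proof of Theorems 1-2 and 2-1.* We have
$$\mathbf r^{\sf T}\boldsymbol\Sigma\mathbf r\le \frac{C\lambda^2}n\Big(\sum_ir_i\Big)^2=\mathcal O_P\big(\lambda^2n\,\omega(2\tau)^2\big),$$
which is $\mathcal O_P(1)$ in both cases. Moreover $\operatorname{tr}\boldsymbol\Sigma=\mathcal O(1)$, and $\|\boldsymbol\Sigma\|\le1-c$ with probability tending to one. The second moment in Lemma 1 is therefore $\mathcal O_P(1)$. Contiguity, even with $\boldsymbol\theta$ observed, follows from
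$$\mathbb P(\mathcal E\mid\boldsymbol\theta)^2\le\mathbb E_{\mathbb Q}[L_\theta^2\mid\boldsymbol\theta]\;\mathbb Q(\mathcal E\mid\boldsymbol\theta).\qquad∎$$

*Proof of Proposition 1.* Let $\mathbb P'$ have the edge probabilities (1) and the same law of $\boldsymbol\theta$, but with $\mathbf x$ uniform and independent of $\boldsymbol\theta$. As $\nu$ has a density, $\mathrm{KL}(\mathbb P\|\mathbb P')\le n\mathbb Es_1^2=o(n)$.

Fix $\eta>0$ and let $\mathcal E=\{\hat{\mathbf x}^{\sf T}\mathbf x\ge\eta n,\ \|\boldsymbol\Sigma\|\le1-c\}$. Any distribution on $\{\mathbf x:\hat{\mathbf x}^{\sf T}\mathbf x\ge\eta n\}$ has a mean of squared norm at least $\eta^2n$. Two independent draws from it therefore satisfy $\mathbf x^{\sf T}\mathbf x'\ge\eta^2n/2$ with probability at least $\eta^2/2$. Apply this to the distribution proportional to $L_{\mathbf x}\mathbb 1_{\mathcal E}$. When $\|\boldsymbol\Sigma\|\le1-c$,
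$$\mathbb P'(\mathcal E\mid\boldsymbol\theta)^2\le\mathbb E_{\mathbb Q}\big(\mathbb E_{\mathbf x}L_{\mathbf x}\mathbb 1_{\mathcal E}\big)^2\le\frac2{\eta^2}\mathbb E\Big[e^{\mathbf z^{\sf T}\boldsymbol\Sigma\mathbf z/2}\,;\ \mathbf 1^{\sf T}\mathbf z\ge\eta^2n/2\Big],$$
with $\mathbf z$ uniform. This is exponentially small by Hölder's inequality, (4) applied to $(1+c/2)\boldsymbol\Sigma$, and Hoeffding's inequality. Hence
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P')+\log2}{\log(1/\mathbb P'(\mathcal E))}\to0 .$$
The same applies to $-\hat{\mathbf x}$. ∎

### 3.2. Analysis of the test

Let $\Xi=G_1+E_1$. Let $g_\epsilon$ be the density of $\log q_1+\epsilon\Xi$, and let $\mathcal I(\epsilon)=\int g_\epsilon'^2/g_\epsilon$ be its Fisher information.

**Lemma 2.** *The function $\mathcal I$ is nonincreasing, $\epsilon^2\mathcal I(\epsilon)\le1$, and for $t>0$,*
$$\sqrt{\omega(t)}\le3\sum_{j\ge0}2^{-j}t\sqrt{\mathcal I(2^{-j}t)}. \tag{5}$$
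*If $\nu$ has a density, then $\epsilon^2\mathcal I(\epsilon)\le4\,\mathbb E\,\omega(\epsilon(\Xi-\Xi'))$, where $\Xi'$ is an independent copy of $\Xi$.*

*Proof.* The density $k$ of $\epsilon\Xi$ satisfies $|k'|\le k/\epsilon$, because its Laplace factor does. So $\epsilon^2\mathcal I(\epsilon)\le1$.

For $0<b<1$, characteristic functions show that $E_1$ has the law of $bE_1+E'$. Here $E'$ is independent, equal to $0$ with probability $b^2$ and distributed as $E_1$ otherwise. Thus $g_\epsilon$ is a mixture of translates of $g_{b\epsilon}$, which gives monotonicity.

The random translation from $g_\epsilon$ to $g_{2\epsilon}$ has second moment $9\epsilon^2$. Since $d_H(g_\epsilon,g_\epsilon^t)\le\frac12|t|\sqrt{\mathcal I(\epsilon)}$ and $d_H^2$ is convex,
$$d_H(g_\epsilon,g_{2\epsilon})\le\tfrac32\epsilon\sqrt{\mathcal I(\epsilon)}.$$
If the series in (5) converges, then $g_{2^{-j}t}$ is Cauchy for $d_H$, and its limit is $\nu$. The bound $\sqrt{\omega(t)}\le2d_H(\nu,g_t)+d_H(g_t,g_t^t)$ then yields (5).

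Finally, if $\nu$ has density $f$,
$$g_\epsilon'(y)=\iint k'(z)k(z')\,[f(y-z)-f(y-z')]\,dz\,dz'.$$
Factor the bracket as a difference of squares. By Cauchy–Schwarz,
$$\epsilon^2g_\epsilon'(y)^2\le4g_\epsilon(y)\iint k(z)k(z')\big[\sqrt{f(y-z)}-\sqrt{f(y-z')}\big]^2dz\,dz'.$$
Divide by $g_\epsilon(y)$ and integrate. ∎

Let $w_k=\sum_{j\in\mathcal V_0}a_j^k$. We condition on the latent variables of $\mathcal V_0$. Up to an event of arbitrarily small probability, we may assume that $\sum_{j\in\mathcal V_0}a_jx_j=\mathcal O(\sqrt n)$. The pairs $(x_i,Y_i)$, $i\notin\mathcal V_0$, are then i.i.d.

**Lemma 3.** *Let $\sigma$ be large in terms of the support of $\mu$. Then $\epsilon_1^2=\epsilon^2-w_2/w_1^2\ge\frac34\epsilon^2$. Let $g$ be the density of $\log q_i+\kappa+\log w_1+\epsilon_1G_i+\epsilon E_i$. The law of $Y_i$ given $x_i$ is within $\mathcal O(n^{-1/2})$ of $g^{\tau x_i}$ in total variation.*

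*Proof.* Condition also on $(x_i,\theta_i)$. Let $\bar d=\mathbb Ed_i$ and $U=d_i/\bar d-1$. By (1),
$$\bar d=a_iw_1+\mathcal O(1),\qquad \operatorname{Var}U=1/\bar d-w_2/w_1^2+\mathcal O(n^{-3/2}).$$
Take $\sigma$ so large that $1/\bar d$ and $w_2/w_1^2$ are at most $\epsilon^2/4$.

Two Gaussians with means $m,m'$ and variances $v,v'\asymp1/n$ are at distance $\mathcal O(\sqrt n|m-m'|+n|v-v'|)$. The event $|U|>1/2$ is exponentially unlikely. Replacing $\log d_i$ by $\log\bar d+U$ and $1/d_i$ by $1/\bar d$ in $Y_i$ thus costs
$$\mathcal O(\sqrt n\,\mathbb EU^2+\mathbb E|U|)=\mathcal O(n^{-1/2}).$$

Next, $U$ is a sum of $N$ independent centered terms of size $\mathcal O(1/n)$. A bounded function convolved with $\mathcal N(0,\epsilon^2-1/\bar d)$ has third derivative $\mathcal O(n^{3/2})$. Lindeberg's replacement of $U$ by a Gaussian therefore costs $\mathcal O(n^{-1/2})$.

The resulting Gaussian component has mean $\theta_i+\log w_1+\mathcal O(1/n)$ and variance $\epsilon_1^2+\mathcal O(n^{-3/2})$. One more Gaussian comparison concludes. ∎

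**Lemma 4.** *Let $\mathbf v_1,\mathbf v_2$ be unit vectors computed without the block $\mathbf A_{12}$, and let $\mathbf x_k$ be the labels on $\mathcal V_k$. Then*
$$\sqrt n\,\mathbf v_1^{\sf T}\mathbf L\mathbf v_2=\frac{\lambda N^2}{\sqrt n\,w_1^2}(\mathbf v_1^{\sf T}\mathbf x_1)(\mathbf v_2^{\sf T}\mathbf x_2)+\mathcal O_P(1).$$
*For $\lambda=0$, this holds uniformly over deterministic $a_i\in[a_0,1]$.*

*Proof.* Write $\mathbf A_{12}=\mathbf a_1\mathbf a_2^{\sf T}+\mathbf R$, where
$$\mathbf R=\mathbf X+\frac\lambda{\sqrt n}(\mathbf a_1\circ\mathbf x_1)(\mathbf a_2\circ\mathbf x_2)^{\sf T}.$$
Given the latent variables and all data outside the block, $\mathbf X$ has independent, centered, bounded entries. Hence $\|\mathbf R\|=\mathcal O_P(\sqrt n)$.

Let $\mathbf T_k=\mathbf I-\mathbf a_k\mathbf 1^{\sf T}/(\mathbf 1^{\sf T}\mathbf a_k)$, so that $\mathbf T_k\mathbf a_k=0$ and $\|\mathbf T_k\|=\mathcal O(1)$. The bracket $\mathbf B$ in the definition of $\mathbf L$ has zero row and column sums. Thus
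$$\mathbf B=\mathbf T_1\mathbf B\mathbf T_2^{\sf T}=\mathbf T_1\mathbf R\mathbf T_2^{\sf T}-\frac{\mathbf T_1\mathbf R\mathbf 1\mathbf 1^{\sf T}\mathbf R\mathbf T_2^{\sf T}}{\mathbf 1^{\sf T}\mathbf A_{12}\mathbf 1}.$$
The last term has norm $\mathcal O_P(1)$, and so do the $\hat{\mathbf D}_k^{-1}$. The contribution of $\mathbf T_1\mathbf X\mathbf T_2^{\sf T}$ has conditional variance $\mathcal O_P(1)$.

Finally, $\mathbf a_k^{\sf T}\mathbf x_k=\mathcal O_P(\sqrt n)$ and $\sum_{i\in\mathcal V_k}(d_i-a_iw_1)^2=\mathcal O_P(n^2)$. These give
$$\big\|\hat{\mathbf D}_k^{-1}\mathbf T_k(\mathbf a_k\circ\mathbf x_k)-(N/w_1)\mathbf x_k\big\|=\mathcal O_P(1),$$
which identifies the remaining term. ∎

The case $\lambda=0$ proves the statement on one-class models in Theorem 1-3. The next lemma gives the power.

**Lemma 5.** *Let $h\neq0$, and let $\sigma$ be large in terms of $h$, the support of $\mu$ and a constant $C_0$. Along any sequence of sizes such that $\mathcal I(\epsilon/2)\le C_0\mathcal I(\epsilon)$ and $\epsilon\mathcal I(\epsilon)\to\infty$, we have, with $\mathbb P$-probability tending to one,*
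$$\mathcal T\ge c\,|\lambda|\,\epsilon\mathcal I(\epsilon)-\mathcal O_P(1).$$

*Proof.* **Regularity.** The density $g$ of Lemma 3 satisfies $|g'|\le g/\epsilon$, and $\mathcal I_g=\int g'^2/g\ge\mathcal I(\epsilon)$. Moreover $g=p*\gamma$, where $p$ is a mixture of translates of $g_{\epsilon/2}$ and $\gamma$ is Gaussian with variance at least $\epsilon^2/2$. Cauchy–Schwarz applied to $g''=p'*\gamma'$ gives
$$\int\frac{g''^2}g\le\int\frac{p'^2}p\int\frac{\gamma'^2}\gamma\le\frac{2C_0}{\epsilon^2}\,\mathcal I_g. \tag{6}$$

**Population slopes.** Let $x$ be a uniform sign and let $Y$ have conditional density $g^{\tau x}$. For a cell $I$, let $P_I$ be its probability and $c_I$ the probability of its left half minus that of its right half. Set
$$b_I=\mathbb E[x\,;Y\in I],\qquad s_I=c_I/P_I,\qquad \Delta=\sum_Ic_I^2/P_I.$$
Let $I^*$ be the concentric interval of length $4\delta$, and $\Omega_I=\int_{I^*}|g''|$.

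For large $\sigma$ we have $|\tau|\le\delta\le\epsilon$. Then $c_I/\delta^2$ and $b_I/(2\delta\tau)$ are both averages of $-g'$ over points of $I^*$. Hence
$$\Big|\frac{\delta}{2\tau}b_I-c_I\Big|\le\delta^2\Omega_I,\qquad \delta^2|g'|\le|c_I|+\delta^2\Omega_I\ \text{ on }I. \tag{7}$$
On $I^*$, $g$ is within an absolute factor of $P_I/\delta$. So $\Omega_I^2\le CP_I\int_{I^*}g''^2/g$, and (6) gives
$$\Delta':=\sum_I\frac{\delta^4\Omega_I^2}{P_I}\le\frac{CC_0}\sigma\,\delta^2\mathcal I_g .$$
The second bound in (7) gives $\delta^2\mathcal I_g\le C(\Delta+\Delta')$. The constants $C$ here are absolute. For large $\sigma$, using $\delta^2=\epsilon/\sqrt n$, we get
$$\Delta'\le\Delta/4,\qquad \sqrt n\,\Delta\ge c\,\epsilon\mathcal I(\epsilon)\to\infty .$$
The first bound in (7) and Cauchy–Schwarz now yield
$$\frac\delta{2\tau}\sum_Is_Ib_I\ge\frac\Delta2,\qquad \Big(\frac{\delta}{2\tau}\Big)^2\sum_I\frac{b_I^2}{P_I}\le\frac94\Delta. \tag{8}$$

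**Estimated slopes.** Let $\tilde P_I,\tilde c_I,\tilde s_I$ be the same quantities for the true law of $Y_i$, and $N_I=N_I^-+N_I^+$. Conditioning on $N_I$ gives
$$\tilde P_I\,\mathbb E(\hat s_I-\tilde s_I)^2\le\tilde P_I\,\mathbb E\frac2{1+N_I}\le\frac2N.$$
By Lemma 3, some $\mathcal O(\sqrt n)$ cells carry all but $\mathcal O(n^{-1/2})$ of the mass. Also $\tilde P_I|\tilde s_I-s_I|\le|\tilde c_I-c_I|+|\tilde P_I-P_I|$, which sums to $\mathcal O(n^{-1/2})$. As all slopes lie in $[-1,1]$,
$$\sum_IP_I(\hat s_I-s_I)^2=\mathcal O_P(n^{-1/2})=o_P(\Delta).$$

The ratio $\tau/\delta$ has a nonzero limit. Together with (8) and Lemma 3, this shows that for $i\in\mathcal V_1\cup\mathcal V_2$, with probability tending to one,
$$\big|\mathbb E[x_i\hat s(Y_i)\mid\hat s]\big|\ge c\Delta,\qquad \mathbb E[\hat s(Y_i)^2\mid\hat s]\le2\Delta.$$
Since $n\Delta\to\infty$, Chebyshev's inequality gives $|\mathbf u_k^{\sf T}\mathbf x_k|/\|\mathbf u_k\|\ge c\sqrt{n\Delta}$ with probability tending to one. Lemma 4 concludes. ∎

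*Proof of Theorem 1-3.* By (5), $t\mathcal I(t)$ is unbounded near $0$. Start from a scale $t$ where it is large, and replace $t$ by $t/4$ as long as $\mathcal I(t/4)>64\,\mathcal I(t)$. Each replacement increases $t\mathcal I(t)$ and multiplies $t^2\mathcal I(t)\le1$ by more than $4$, so the process stops.

We obtain scales $t\to0$ with $t\mathcal I(t)\to\infty$ and $\mathcal I(t/4)\le64\,\mathcal I(t)$. Choose sizes $n$ with $\epsilon\in[t/2,t]$. By monotonicity of $\mathcal I$, Lemma 5 applies with $C_0=64$. ∎

*Proof of Theorem 2-2.* Lemma 2 gives $\mathcal I(t)\le Ct^{\beta-2}$. For a large constant $j_0$, the terms $j>j_0$ in (5) then account for at most half of $\sqrt{\omega(t)}$. By monotonicity,
$$ct^{\beta/2}\le6t\sqrt{\mathcal I(2^{-j_0}t)}.$$
Thus $\mathcal I(t)\asymp t^{\beta-2}$. Lemma 5 applies to all large $n$, with $\epsilon\mathcal I(\epsilon)\asymp n^{(1-\beta)/2}$. ∎

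### 3.3. Cycles and paths

We need a central limit theorem for sums over paths whose end weights depend on the edges. Fix $K$ and disjoint node sets $\mathcal S,\mathcal B$ with $|\mathcal S|=\mathcal O(\sqrt n)$. Let $\mathcal H$ consist of the cycles in $\mathcal B$ and the self-avoiding paths with both ends in $\mathcal S$ and interior in $\mathcal B$, all with at most $K$ edges. Write $\partial H$ for the set of ends of $H$. Consider the following scheme.

- The nodes $i\in\mathcal S$ carry independent variables $\zeta_i$. Given these, the $A_e$ are independent Bernoulli variables. The parameter $\pi_e$ depends only on the variables $\zeta_i$ at the ends of $e$.
- Given all this, the nodes $i\in\mathcal S$ receive independent marks $\chi_i$. The law of $\chi_i$ depends only on $\zeta_i$ and the row $\{A_{iu}\}_{u\in\mathcal B}$. For each fixed $k$, its mixed differences in $k$ distinct entries of the row have total variation $\mathcal O(n^{-k/2})$, uniformly.

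A statistic is *admissible* if it has the form
$$Z=\sum_{H\in\mathcal H}X_H,\qquad X_H=\prod_{i\in\partial H}\psi_i\prod_{e\in H}\big[\gamma_e(A_e-\pi_e)+\bar\gamma_e\big].$$
Here $\psi_i=\mathcal O(1)$, $\gamma_e=\mathcal O(n^{-1/2})$ and $\bar\gamma_e=\mathcal O(n^{-1}\log n)$ may depend on the variables and marks of the nodes concerned.

**Lemma 6.** *Joint cumulants of order at least three of admissible statistics tend to $0$, and*
$$\operatorname{Cov}(Z,Z')=\sum_{H\in\mathcal H}\mathbb E\Big[\prod_{i\in\partial H}\psi_i\psi_i'\prod_{e\in H}\gamma_e\gamma_e'\pi_e(1-\pi_e)\Big]+o(1).$$
*If $\bar\gamma_e=\mathcal O(1/n)$, then $\mathbb EZ=\mathcal O(1)$.*

*Proof.* Take $H_1,\dots,H_m\in\mathcal H$, with union $\mathcal U$ and edge multiplicities $k_e$. Condition on the $\zeta_i$ and on the edges outside $\mathcal U$. Expand the law of each mark multilinearly in the variables $A_e-\pi_e$, $e\in\mathcal U$. A coefficient of degree $k$ is a signed measure of total variation $\mathcal O(n^{-k/2})$.

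For fixed marks, the expectation of each term factorizes over the edges. An edge with $k_e=1$ contributes either $\bar\gamma_e$ or $\mathcal O(n^{-1/2}\gamma_e)$. An edge with $k_e\ge2$ contributes $\mathcal O(n^{-k_e/2})$. Therefore
$$\Big|\mathbb E\prod_{l=1}^mX_{H_l}\Big|\le C(\log n)^C\prod_{e\in\mathcal U}n^{-\max(1,k_e/2)}. \tag{9}$$
The exponent is subadditive in $k_e$, so the joint cumulant obeys the same bound. It vanishes unless $\mathcal U$ is connected, because vertex-disjoint families are independent.

Let $\mathcal U$ be connected, with $v$ vertices, $v_{\mathcal S}$ of them in $\mathcal S$, and $v-1+b$ edges. Its shape has $\mathcal O(n^{v-v_{\mathcal S}/2})$ embeddings. Up to logarithms, it contributes at most
$$n^{1-b-v_{\mathcal S}/2},$$
with a further factor $n^{-1/2}$ if some $k_e\ge3$. Since $\mathcal U$ contains a member of $\mathcal H$, either $b\ge1$ or $v_{\mathcal S}\ge2$. Only $(b,v_{\mathcal S})=(1,0)$ and $(0,2)$ can survive. In the first case $\mathcal U$ contains a single cycle. In the second it is a tree with a single path between its two nodes in $\mathcal S$. In both cases $H_1=\dots=H_m$, so nothing survives for $m\ge3$.

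For $m=2$ and $H_1=H_2$, the leading term of the expansion is the stated one. The other terms, and the product of the means, gain a factor $n^{-1/2}$ up to logarithms. The last claim is (9) with $m=1$ and no logarithm, as $\mathcal H$ has $\mathcal O(n^k)$ members with $k$ edges. ∎

We now prove Theorem 3. Let $V_K$ denote (2) with both series stopped at $k=K$. Near the jump $y_j$, use the coordinate
$$\xi_i=\sqrt n\,(\theta_i-\kappa-y_j).$$
Let $f_j$ equal $f(y_j-)$ on $(-\infty,0)$ and $f(y_j+)$ on $(0,\infty)$. Then $\sqrt n$ times the density of $(x_i,\xi_i)$ converges, boundedly and almost everywhere, to $\frac12f_j(\xi-hx)$. Note that $g_j^\pm=f_j^{\pm h}*\mathcal N(0,1/\phi_j)$.

In conditional arguments, we pass to subsequences along which the limits in probability hold almost surely. The conditioning data can then be treated as deterministic.

**Step 1: all weights revealed.** Fix $R>|h|$. Let $\mathcal S_j$ be the set of nodes with $|\xi_i|\le R$ at jump $j$. Let $\mathcal S$ be their union and $\mathcal B$ its complement. By the law of large numbers, $n^{-1/2}\sum_{\mathcal S_j}s_i^2$ has a constant limit $\rho_j^0$.

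We claim that $\sum_{\mathcal B}s_i^2=o_P(\sqrt n)$. Its mean is at most $n\int(\sqrt{f^\tau}-\sqrt{f^{-\tau}})^2$, integrated over points farther than $|\tau|$ from every jump. Fix $\eta>0$. The region where one of the two values exceeds $\eta$ contributes $o(1)\|f^\tau-f^{-\tau}\|_1$ to the integral, by uniform continuity between jumps. The rest contributes at most $2|\tau|$ times the variation of $\min(f,\eta)$. This variation tends to $0$ with $\eta$ by the coarea formula, which proves the claim.

By Lemma 1 and (3),
$$\mathbb E_{\mathbb Q}[L_\theta^2\mid\boldsymbol\theta]\le e^{V(\boldsymbol\rho^0)}+o_P(1).$$
Now let
$$Z_K=\sum_{H\in\mathcal H}\prod_{i\in\partial H}s_i\prod_{e\in H}W_e .$$
Condition on $\boldsymbol\theta$ and the labels in $\mathcal B$. Then $Z_K$ is admissible under both hypotheses, with $\zeta_i=x_i$ and no marks. Its mean is $0$ under $\mathbb Q$, and $\sum_H\prod_{\partial H}s_i^2\prod_H\Sigma_e$ under $\mathbb P$. With $v=V_K(\boldsymbol\rho^0)$, Lemma 6 and (3) show that its limit law is $\mathcal N(0,v)$ under $\mathbb Q$ and $\mathcal N(v,v)$ under $\mathbb P$.

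For bounded continuous $\Psi$, conditionally on $\boldsymbol\theta$,
$$\mathbb E_{\mathbb Q}(L_\theta-\Psi(Z_K))^2=\mathbb E_{\mathbb Q}L_\theta^2-2\mathbb E_{\mathbb P}\Psi(Z_K)+\mathbb E_{\mathbb Q}\Psi(Z_K)^2 .$$
Take $\Psi(z)=\min(e^{z-v/2},B)$. As $n\to\infty$ and then $B\to\infty$, the right side is at most $e^{V(\boldsymbol\rho^0)}-e^v$, which vanishes as $K\to\infty$. Hence
$$\log L_\theta-Z_K+\tfrac12V_K(\boldsymbol\rho^0)\to0\quad\text{in }\mathbb Q\text{-probability, as }n\to\infty\text{ and then }K\to\infty. \tag{10}$$

**Step 2: upper bound on the power.** Reveal only the sets $\mathcal S_j$ and the $\theta_u$, $u\in\mathcal B$. This can only increase the optimal power. These data have the same law under both hypotheses, and we condition on them.

The edges inside $\mathcal S$ make the hidden weights dependent given $\mathbf A$. To remove this dependence, let $\mathbb Q^0$ be obtained from $\mathbb Q$ by giving each edge between $\mathcal S_j$ and $\mathcal S_{j'}$, including for $j=j'$, the probability $p_e^0=e^{2\kappa}\bar q_j\bar q_{j'}$. Let $D_\theta=d\mathbb Q/d\mathbb Q^0$. A Taylor expansion over these $\mathcal O(n)$ edges gives, under $\mathbb Q^0$,
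$$\log D_\theta=U-\frac{c_0}2+o_P(1),\qquad U=\sum_{e=\{i,i'\}\subset\mathcal S}\frac{\xi_i+\xi_{i'}}{\sqrt n}\,\frac{A_e-p_e^0}{1-p_e^0}\Rightarrow\mathcal N(0,c_0),$$
for a constant $c_0\ge0$. So $\mathbb Q$ and $\mathbb Q^0$ are mutually contiguous by Le Cam's first lemma, and (10) holds under $\mathbb Q^0$.

Under $\mathbb Q^0$, the $\theta_i$, $i\in\mathcal S$, are independent given $\mathbf A$. Each posterior depends only on the row $\{A_{iu}\}_{u\in\mathcal B}$. Take $\zeta_i=\theta_i$, and let the mark $\chi_i$ consist of $m$ independent posterior draws $\theta_i^1,\dots,\theta_i^m$.

These marks fit the scheme. Up to normalization, flipping $A_{iu}$ multiplies their density by $e^{\varphi_u}$, where $\sup|\varphi_u|=\mathcal O(n^{-1/2})$. Interpolate with $\exp(\sum_uz_u\varphi_u)$, $z_u\in[0,1]$. A mixed derivative of order $k$ of the normalized density is then bounded by $\mathcal O(n^{-k/2})$ times that density.

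Let $Z_K^r,U^r,L^r,D^r$ be computed from the $r$-th draw. Each pair $(\boldsymbol\theta^r,\mathbf A)$ has law $\mathbb Q^0$, and $Z_K^r,U^r$ are admissible with $\bar\gamma_e=\mathcal O(1/n)$.

For $i\in\mathcal S_j$, a Taylor expansion shows that the log-likelihood of the row at $\xi$, relative to $\xi=0$, is
$$\phi_j\big(\xi \bar Y_i-\xi^2/2\big)+o_P(1)$$
uniformly on $[-R,R]$. Here $\bar Y_i$ is a linear statistic of the row, asymptotically $\mathcal N(\xi_i,1/\phi_j)$. Put $g_{j,R}^\pm=(\mathbb 1_{[-R,R]}f_j^{\pm h})*\mathcal N(0,1/\phi_j)$. Bayes' formula gives
$$\frac1{\sqrt n}\sum_{i\in\mathcal S_j}\mathbb E\big[s(\theta_i^1)s(\theta_i^2)\big]\to\rho_j^R:=\frac12\int\frac{(g_{j,R}^+-g_{j,R}^-)^2}{g_{j,R}^++g_{j,R}^-}.$$
By Lemma 6, $\operatorname{Cov}(Z_K^1,Z_K^2)\to V_K(\boldsymbol\rho^R)$.

All other means and covariances are bounded. By Lemma 6 and (10), along subsequences, $(\log L^r,\log D^r)_{r\ge1}$ converges to an exchangeable Gaussian sequence. Such a sequence is a common Gaussian pair $(\Gamma,\Gamma')$ plus independent i.i.d. Gaussian pairs. The covariance just computed gives $\operatorname{Var}\Gamma=V(\boldsymbol\rho^R)$.

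On the observed data, the densities of $\mathbb P$ and $\mathbb Q$ relative to $\mathbb Q^0$ are $\mathbb E^0[D_\theta L_\theta\mid\mathbf A]$ and $\mathbb E^0[D_\theta\mid\mathbf A]$. By contiguity, $D_\theta L_\theta$ and $D_\theta$ are uniformly integrable. The two densities are therefore approximated in $L^1$, uniformly in $n$, by averages over $m$ draws. Letting $n$ and then $m$ grow, they converge jointly to
$$(c_1e^{\Gamma+\Gamma'},\ c_2e^{\Gamma'}),$$
and both limits have mean one. Tilting by $e^{\Gamma'}$ changes only the mean of $\Gamma$. Under $\mathbb Q$, the log-likelihood ratio thus converges to $\mathcal N(-V(\boldsymbol\rho^R)/2,V(\boldsymbol\rho^R))$, whatever the subsequence.

By the Neyman–Pearson lemma, the limiting power is at most $\Phi(\sqrt{V(\boldsymbol\rho^R)}-\Phi^{-1}(1-\alpha))$. Finally, $g_{j,R}^+-g_{j,R}^-=g_j^+-g_j^-$, and the integrand defining $\rho_j^R$ is at most $|g_j^+-g_j^-|$. So $\rho_j^R\to\rho_j$ as $R\to\infty$.

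**Step 3: a matching test.** Fix $\eta\in(0,1)$, $R>0$, and smooth compactly supported functions $\Psi_1,\dots,\Psi_J$. Set aside a group $\mathcal V_0$ of $\lfloor\eta n\rfloor$ nodes, spanning $m_0$ edges. For $i\notin\mathcal V_0$, with $d_i$ its degree into $\mathcal V_0$, let
$$\hat a_i=d_i/\sqrt{2m_0},\qquad e_i=\sqrt n\,(\log\hat a_i-\theta_i).$$
Redefine $\mathcal S_j$ by the observable condition $|\xi_i+e_i|\le R$. Let $\mathcal B$ be the set of remaining nodes outside $\mathcal V_0$.

Under both hypotheses, $\sqrt{2m_0}=\sum_{\mathcal V_0}a_u+\mathcal O_P(1)$. Given the data inside $\mathcal V_0$, the triples $(x_i,\theta_i,e_i)$ are i.i.d. Given also $(x_i,\theta_i)$, $e_i$ is asymptotically centered Gaussian, with a variance that is a continuous function of $q_i$. Hoeffding's inequality controls its tails, and $\max|e_i|\le\log n$ with probability tending to one. Consequently the measures
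$$\frac1n\sum_{u\in\mathcal B}\delta_{(x_u,q_u,e_u)},\qquad \frac1{\sqrt n}\sum_{i\in\mathcal S_j}\delta_{(x_i,\xi_i,e_i)} \tag{11}$$
converge in probability, with all moments, to deterministic limits that are the same under $\mathbb P$ and $\mathbb Q$. In the first limit, $x$ is uniform and independent of $(q,e)$.

For $i\in\mathcal S_j$, with $G_i$ independent standard Gaussians, define the mark
$$\chi_i=\frac1{(1-\eta)\phi_j\sqrt n}\sum_{u\in\mathcal B}\frac{A_{iu}-e^\kappa\bar q_j\hat a_u}{1-\bar q_j\hat a_u}+\eta G_i ,$$
and let $\psi_i=\Psi_j(\chi_i)$. The test statistic is
$$\hat Z=\sum_{H\in\mathcal H}\prod_{i\in\partial H}\psi_i\prod_{uv\in H}\hat W_{uv},\qquad \hat W_{uv}=\frac\ell{\sqrt n}\,\frac{A_{uv}-\hat a_u\hat a_v}{1-\hat a_u\hat a_v}.$$

Condition on all latent variables and on the edges touching $\mathcal V_0$. The term $\eta G_i$ gives the marks the required smoothness, so $\hat Z$ is admissible. By (1), (11) and the central limit theorem, $\chi_i$ is asymptotically $\mathcal N(\xi_i,\eta^2+1/((1-\eta)\phi_j))$. Hence there are deterministic limits
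$$\rho_j'=\lim\frac1{\sqrt n}\sum_{i\in\mathcal S_j}x_i\,\mathbb E\psi_i,\qquad \rho_j''=\lim\frac1{\sqrt n}\sum_{i\in\mathcal S_j}\mathbb E\psi_i^2 .$$
Let $V_K^\eta$ be $V_K$ with $\mu$ replaced by $(1-\eta)\mu$. By Lemma 6, $\hat Z-\mathbb E\hat Z\Rightarrow\mathcal N(0,V_K^\eta(\boldsymbol\rho''))$ under both hypotheses.

It remains to compare the means. Let $\iota=1$ under $\mathbb P$ and $\iota=0$ under $\mathbb Q$. Each $\mathbb EX_H$ factorizes over the rows of its ends and its remaining edges. Uniformly in the nodes, the factors satisfy
$$n\,\mathbb E\hat W_{uv}=\ell F(q_u,q_v)\,(\iota\ell x_ux_v-e_u-e_v)+o(1)$$
and, for $i\in\mathcal S_j$ and $u\in\mathcal B$,
$$n\,\mathbb E[\psi_i\hat W_{iu}]=n\,\mathbb E\psi_i\,\mathbb E\hat W_{iu}+\frac{\ell F(\bar q_j,q_u)}{(1-\eta)\phi_j}\,\mathbb E\Psi_j'(\chi_i)+o(1).$$
So $\mathbb E\hat Z$ converges to a finite sum of integrals against the limits of (11), which is a constant.

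Expand this constant according to the set of edges carrying the factor $\iota\ell x_ux_v$. Integrating over the labels in $\mathcal B$ removes every term except those where this set is empty or is all of $H$. The former are common to $\mathbb P$ and $\mathbb Q$. The latter sum to $\iota V_K^\eta(\boldsymbol\rho')$. Thresholding $\hat Z$ therefore has limiting power
$$\Phi\Big(V_K^\eta(\boldsymbol\rho')\big/\sqrt{V_K^\eta(\boldsymbol\rho'')}-\Phi^{-1}(1-\alpha)\Big).$$

As $R\to\infty$ and then $\eta\to0$,
$$\rho_j'\to\tfrac12\int\Psi_j\,(g_j^+-g_j^-),\qquad \rho_j''\to\tfrac12\int\Psi_j^2\,(g_j^++g_j^-).$$
Let $\Psi_j$ approach $(g_j^+-g_j^-)/(g_j^++g_j^-)$ in $L^2(g_j^++g_j^-)$. Both quantities tend to $\rho_j$. Letting $K\to\infty$ matches Step 2 and proves Theorem 3. ∎

*Proof of Theorem 1-1.* With $\mathcal S=\emptyset$, Step 3 uses neither the regularity of $\mu$ nor $|\ell|<\ell_*$. It gives an asymptotically Gaussian statistic whose mean shift and variance both equal
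$$\sum_{k=3}^K\frac{(1-\eta)^k\ell^{2k}}{2k}\operatorname{tr}F^k .$$
For $|\ell|\ge\ell_*$, this is at least $\sum_{k=3}^K(1-\eta)^k/(2k)$, which can be made arbitrarily large. ∎

## 4. CONCLUDING REMARKS

The part of $\mathbf M$ that modularity centering discards can decide whether communities are detectable. For two equiprobable classes with $h\ne0$, the testing threshold equals $\ell_*$ when $\omega(t)=\mathcal O(t)$. Otherwise it disappears, at least along a subsequence of sizes. For the rough densities of Theorem 2, the gain is obtained by evaluating the normalized modularity matrix on a function of the degrees, in a range where no method can cluster the nodes.

Two questions remain. The test attaining Theorem 3 uses $\mu$ and $\mathbf M$, and we have not shown that the same power is reachable without them. Our proofs also rely on having two equiprobable classes, mainly through the bound (4); unequal or more numerous classes are not covered.
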